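# Regret and Horizon Length in Temporal Logic Control: Bounds for Finite Deterministic Systems and Undecidability for Sampled Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite deterministic system must satisfy a linear temporal logic formula while collecting real, time-varying rewards, which it sees exactly $N$ steps ahead. This paper studies the least worst-case loss per step, relative to the best satisfying trajectory in hindsight, as a function of $N$. The formula is assumed to have a deterministic Büchi automaton whose trimmed product with the system is strongly connected. If rewards may change at every step, then for large $N$ a receding horizon controller with horizon $2N$ is within an instance-dependent constant factor of every controller with horizon $N$. If rewards are refreshed only every $\tau$ steps, the optimal loss can encode the numerical precision needed by an arbitrary stack machine. For suitable instances and $\tau$, it is $N^{-\alpha+o(1)}$ for any given rational $\alpha>1$, or $\exp(-\Theta(N^{1/k}))$ for any given integer $k\ge1$. For one fixed $\tau$, it is undecidable whether some finite horizon gives zero loss, even for complete graphs and safety formulas.

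## I. Introduction

Finite transition systems are a standard abstraction of robot motion, and linear temporal logic (LTL) is a standard language for persistent missions. Ding, Lazar and Belta [1], building on [2], combined them with receding horizon control. Their controller maximizes time-varying rewards over $N$ steps and enforces the formula through an energy function on a product automaton. Their analysis concerns correctness and recursive feasibility. It does not bound the reward lost by looking only $N$ steps ahead, and so does not indicate how to choose $N$.

Optimal strategies under logical constraints are known for fixed weights [3] and for known stochastic penalties [4]. Without such constraints, the dependence on the horizon has been studied widely. The loss is of order $1/N$ in problems with switching costs [5], and it is exponentially small under convexity or contraction assumptions [6], [7]. The theory of forecast horizons asks when it vanishes altogether [8], [9]. For finite-state systems, regret-optimal causal controllers can be computed by dynamic programming when the benchmark has bounded lookahead [10]. In $\omega$-regular games over finite alphabets, it is decidable whether a finite lookahead suffices, and an explicit bound on that lookahead is known [11], [12].

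One might therefore expect finite deterministic systems to show a few rates that an algorithm can tell apart. This paper proves the following, under exact preview and Assumption 2.1 below.

1. If rewards may change at every step, one sensitivity function bounds the optimal loss from both sides. An explicit controller is near-optimal on every instance, in the sense stated in the abstract (Theorems 4.1 and 4.2).
2. If rewards are sampled, every stack machine yields an instance whose optimal loss is governed by the precision needed to run that machine (Theorem 4.8). This gives infinitely many rates, including rates strictly between polynomial and exponential.
3. For one fixed sampling period, it is undecidable whether some horizon has zero loss. When such a horizon exists, it has no computable bound (Corollary 4.10).

Several ingredients are borrowed. Applying several moves of each plan appears in [2] and [13], and visiting accepting states rarely appears in [3]. Encoding stacks by affine maps is from [14], relating perturbations to memory is from [15], and using Hooper's theorem [16] in control is from [17]. Undecidability results such as [17], [18] concern the stability of a given system with a continuous state. Here the plant is finite, and the statements range over all controllers. The new step is to make the *worst-case rewards* carry out a computation: a decision can remain in doubt for $n$ sampling periods only if the rewards trace $n$ steps of the machine.

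## II. Problem Formulation and Approach

Let $\mathcal T=(Q,q_0,\Delta,\Pi,h)$ be a finite deterministic transition system, with transitions $\Delta\subseteq Q\times Q$ and observation map $h:Q\to2^\Pi$. Let $\phi$ be an LTL formula over $\Pi$, and let $\mathcal B$ be a Büchi automaton for $\phi$. The product has a transition $(q,s)\to(q',s')$ when $(q,q')\in\Delta$ and $\mathcal B$ moves from $s$ to $s'$ on $h(q)$.

As in [1], the energy $V(p)$ of a product state is its distance to the accepting states from which an accepting run starts. The *trimmed product* $S$ consists of the reachable states of finite energy.

**Assumption 2.1.** $\mathcal B$ is deterministic, and $S$ is nonempty and strongly connected.

Informally, no admissible decision is irreversible. An example is $\mathsf G\mathsf F\,\mathtt{base}\wedge\mathsf G\neg\mathtt{unsafe}$, when it is satisfiable and the safe states form a strongly connected graph. The assumption is in force throughout, and all instances constructed below satisfy it.

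Paths in the product are always taken in $S$. Those from the initial state correspond exactly to the prefixes of satisfying trajectories. A path *reads* the word formed by the $Q$-components of its states after the first. Let $S_k$ be the cyclic class of $S$ occupied at time $k$. By strong connectivity, there is $\ell\ge1$ such that

$$\text{every }p\in S_k\text{ reaches every }p'\in S_{k+n}\text{ in exactly }n\text{ steps whenever }n\ge\ell. \tag{1}$$

A reward sequence is a map $\mathcal R:Q\times\mathbb N\to[0,1]$. It is *$\tau$-sampled* if $\mathcal R(\cdot,k)$ depends only on the period $\lfloor k/\tau\rfloor$. The case $\tau=1$ is no restriction.

A *controller with horizon $N$* chooses $q_{k+1}$, possibly at random, knowing all rewards up to time $k+N$. Its memory and computing power are unlimited. It is *correct* if, for every reward sequence, its trajectory satisfies $\phi$ almost surely.

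**Definition 2.2 (Regret).** Let $\mathrm{OPT}_T$ be the largest value of $\sum_{k=1}^T\mathcal R(q_k,k)$ over satisfying trajectories. The regret of a controller is

$$\sup_{\mathcal R}\ \limsup_{T\to\infty}\frac1T\Big(\mathrm{OPT}_T-\mathbb E\sum_{k=1}^T\mathcal R(q_k,k)\Big),$$

where $\mathcal R$ ranges over $\tau$-sampled sequences. Its infimum over correct controllers with horizon $N$ is denoted by $\rho_\tau(N)$.

The function $\rho_\tau$ is nonincreasing. By Fatou's lemma, it can be bounded from below by the expected loss on a random reward sequence.

**Problem 2.3.** Given $\mathcal T$, $\phi$ and $\tau$, determine how $\rho_\tau(N)$ decays, find a controller with this performance, and decide whether $\rho_\tau(N)=0$ for some $N$.

Exact preview idealizes [1], where current local observations serve as the prediction. It isolates the loss caused by the horizon. All lower bounds remain valid for controllers with less information.

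Section III introduces the sensitivity function. Section IV uses it first to analyze a controller and then to analyze the machine construction.

## III. A Tool for Measuring What Lies Beyond the Horizon

Fix $N\ge\ell$, a time $k$, and rewards for the window $k+1,\dots,k+N$. Let $p\in S_k$, and let $v$ be a finite word, possibly the empty word $\epsilon$, that can be read from some state of $S_{k+N}$. Define $W(p,v)$ as the largest reward of an $N$-step path from $p$ after which $v$ can be read. Such a path exists by (1).

**Definition 3.1 (Sensitivity).** $\gamma_\tau(N)$ is the maximum of the *cross-difference*

$$W(p,v)+W(p',v')-W(p,v')-W(p',v) \tag{2}$$

over $k,p,p',v,v'$ and all $\tau$-sampled rewards.

This is a max-plus analogue of Birkhoff's projective diameter. It measures how much the relative merit of two present states can depend on what must be done after the horizon.

A word $v$ matters only through the set of states that can read it, and $k$ matters only modulo a fixed integer. Hence the maximum is attained, by words whose lengths are bounded independently of $N$.

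**Lemma 3.2.** Changing $p$ alone, or $v$ alone, changes $W(p,v)$ by at most $\ell$. In particular, $\gamma_\tau(N)\le2\ell$.

*Proof.* Use (1) to reroute the first or the last $\ell$ steps of an optimal path. ∎

Call two states of $S_k$ *equivalent* if they can read the same words. The next lemma is the standard synchronizing-word argument of symbolic dynamics [19].

**Lemma 3.3.** There is $L$ with the following property. For each $p\in S_L$, some word of length $L$ can be read from a state of $S_0$, and every path that reads it from $S_0$ ends in a state equivalent to $p$.

*Proof.* Among the words readable from $S_0$, choose one whose possible end states meet the fewest equivalence classes. Appending letters cannot increase this number, because $S$ is deterministic. If two classes were met, appending a word readable from exactly one of them would lower the number. So only one class is met. Now append the word of an $\ell$-step path from one of the end states to $p$. ∎

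## IV. Main Results: Regret as a Function of the Horizon

### A. Control algorithm and its correctness

**Algorithm 1** (horizon $N$, with $1\le m\le N-\ell$). In round $i=1,2,\dots$:

1. Compute an $N$-step path of largest reward from the current product state.
2. Apply its first $m$ transitions.
3. If $i$ is a perfect square, follow transitions that decrease $V$ until $V=0$.

**Theorem 4.1 (Upper bound).** Algorithm 1 is correct, and its regret is at most $\gamma_\tau(N-m)/m$. In particular, $\rho_\tau(N)=O(1/N)$.

*Proof.* Step 3 ends at an accepting state within $|S|$ moves and is executed infinitely often. This gives correctness.

Fix $T$, and let $Y_k(p)$ be the largest reward obtainable from $p$ at times $k+1,\dots,T$. Define the loss of a segment from $(p,k)$ to $(\tilde p,\tilde k)$ as $Y_k(p)-Y_{\tilde k}(\tilde p)$ minus the reward collected on it. These losses sum to the total loss.

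By the rerouting in Lemma 3.2, a segment of $j$ steps loses at most $j+\ell$. Step 3 and the final $O(N)$ steps therefore contribute $O(\sqrt T)$ in total.

Consider a round that starts from $p$ at a time $k\le T-N$. Suppose its $m$ moves collect $r$ and end at $\tilde p$. Suppose a path attaining $Y_k(p)$ collects $r^*$ in its first $m$ moves, is then at $p^*$, and reads $v$ after time $k+N$. Take $W$ for the window $k+m+1,\dots,k+N$. Optimality of the plan gives

$$r+W(\tilde p,\epsilon)\ge r^*+W(p^*,\epsilon).$$

The loss of the round is therefore at most

$$r^*-r+W(p^*,v)-W(\tilde p,v)\le W(\tilde p,\epsilon)-W(p^*,\epsilon)+W(p^*,v)-W(\tilde p,v)\le\gamma_\tau(N-m).$$

There are at most $T/m$ such rounds. ∎

### B. Rewards that may change at every step

**Theorem 4.2 (Optimality on every instance).** There is $c>0$, depending only on the instance, such that $\rho_1(N)\ge c\,\gamma_1(N)/N$ for all $N\ge\ell$. Consequently, Algorithm 1 with horizon $2N$ and $m=N$ has regret at most $\rho_1(N)/c$.

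*Proof.* Let $k,p,p',v,v'$ and $\mathcal R$ attain $\gamma=\gamma_1(N)$. Extend the words of Lemma 3.3 by a bounded number of steps, so that $S_L=S_k$. Let $u,u'$ be the resulting words for $p,p'$. The *indicator* of a word gives reward $1$ to its $i$th letter at the $i$th step, and $0$ to all other states.

An episode starts in the class $S_0$ and has three parts:

- $L$ steps with $(1-\lambda)$ times the indicator of $u$ plus $\lambda$ times the indicator of $u'$;
- $N$ steps with the rewards $\mathcal R/(\ell+1)$;
- the indicator of $v$ or of $v'$, chosen by a fair coin and padded with zeros to a common length.

For $s\in S_k$, let $U(s)$ and $U'(s)$ be the best rewards from $s$ in the last two parts, under the two outcomes of the coin. By Lemma 3.2, it never pays to miss a letter of $v$. Hence

$$U(s)=|v|+\frac{W(s,v)}{\ell+1},$$

and similarly for $U'$. Put $Z=U-U'$. Then $Z(p)-Z(p')=\gamma/(\ell+1)$.

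Let $O_\lambda$ and $O'_\lambda$ be the best rewards of the whole episode under the two outcomes, with a free starting state in $S_0$. Each of $U,U'$ varies by less than $1$ over $S_k$. At $\lambda=0$, optimal paths therefore read $u$, and $O_0-O'_0=Z(p)$. Likewise $O_1-O'_1=Z(p')$. By continuity we can fix $\lambda$ such that

$$|O_\lambda-O'_\lambda-Z(s)|\ge\frac{\gamma}{2|S|(\ell+1)}\qquad\text{for all }s\in S_k. \tag{3}$$

A controller finishes the first part before seeing the coin, say at $s$ with reward $r$. Its losses under the two outcomes are at least $O_\lambda-r-U(s)$ and $O'_\lambda-r-U'(s)$. Both numbers are nonnegative, and (3) bounds their difference from below. The expected loss is thus at least $\gamma/(4|S|(\ell+1))$.

Repeat the episode with independent coins, separated by at least $\ell$ steps of zero reward that restore the class $S_0$. By (1), one trajectory is optimal in all episodes. Each repetition takes $N+O(1)$ steps, which proves the lower bound. The last statement follows from Theorem 4.1. ∎

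**Corollary 4.3.** Either $\rho_1(N)=0$ for some $N$, or $\rho_1(N)\ge e^{-O(N)}$.

*Proof.* In the second case, Theorem 4.1 gives $\gamma_1(N)>0$ for all $N\ge\ell$. Fix a maximizer of (2) and paths attaining its two positive terms. Bound each of the two subtracted terms by its Bellman inequalities, with one variable for each state and time.

Then $\gamma_1(N)$ is the value of a linear program in these variables and the rewards. It has integer data, $O(N)$ variables, and at most three nonzero coefficients, all $\pm1$, in each constraint. By Cramer's rule and Hadamard's inequality, its value has denominator $e^{O(N)}$. Apply Theorem 4.2. ∎

Call $\phi$ a *graph task* if the prefixes of satisfying trajectories are exactly the paths from $q_0$ in some subgraph $G$ of $\mathcal T$. The example after Assumption 2.1 is one. Form a *pair graph* whose vertices are the pairs of states that these paths can occupy at a common time. It has an edge $(x,y)\to(x',y')$ if $x\to x'$ and $y\to y'$ are in $G$, but at least one of $x\to y'$ and $y\to x'$ is not.

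**Proposition 4.4.** For a graph task, $\rho_1(N)=\Theta(1/N)$ if the pair graph has a cycle. Otherwise $\rho_1(N)=0$ for all $N>\max(\ell,|Q|^2)$.

*Proof.* Without a cycle, any two simultaneous paths of at least $|Q|^2$ steps can exchange tails at some step. Then (2) is at most zero, and Theorem 4.1 applies with $m=1$.

Otherwise, let $(x_t,y_t)_{t\ge0}$ run around a cycle. Put $D_t=1/8$ if $y_t\to x_{t+1}$ is missing, and $D_t=-1/8$ if not. At step $t\ge1$, give $x_t$ the reward $1/2$, give $y_t$ the reward $1/2+D_t-D_{t-1}$, and give all other states $0$.

Assign the potential $D_t$ to $y_t$ and $0$ to all other states. From the reward of each step, subtract $1/2$ and the increase in potential. Steps along $x$ or along $y$ now have value $0$. An available step from one to the other has value $-1/8$. An excursion through other states has value at most $-1/4$.

Take $p,p'$ over $x_0,y_0$, and take $v=x_{N+1}$, $v'=y_{N+1}$. This gives $\gamma_1(N)\ge1/4$. Apply Theorems 4.1 and 4.2. ∎

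### C. Sampled rewards and stack machines

**Definition 4.5 (Machine and precision).** Let $B\ge4$. A *$(B,d)$-machine* has finitely many control states and $d$ stacks, each holding an infinite word over the digits $1,\dots,B-2$. A rule specifies a control state, a next control state, and one operation for each stack:

| Operation | Effect | $\lambda$ | $\mu$ |
|---|---|---|---|
| push $a$ | places $a$ on top | $1/B$ | $a/B$ |
| pop $a$ | removes the top digit, which must be $a$ | $B$ | $-a$ |
| idle | none | $1$ | $0$ |
| clear | replaces the content by $111\cdots$ | $0$ | $1/(B-1)$ |

Each operation acts on the value $\nu=\sum_ia_iB^{-i}$ of a stack $a_1a_2\cdots$ as $\nu\mapsto\lambda\nu+\mu$.

A *run* may start from any configuration. Along a run, define for each stack

$$e_0=1,\qquad e_{j+1}=\lambda_je_j+1.$$

The *precision* of the run is the largest $e_j$ over all stacks and times. Let $\Lambda(n)$ be the least precision of a run of $n$ steps, with $\Lambda(n)=\infty$ if there is none.

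Thus $e_j$ is the factor by which a uniform error, made at every step, has been amplified.

We now describe machine steps by reward vectors. Let $Q_0$ consist of a reference state $o$, the control states, and four further states per stack. We may assume that some control state occurs in no rule. Given $\theta\in[0,1]^{Q_0}$, subtract $\theta(o)$ from the four rewards that belong to a stack, and group the results into two vectors $z^+,z^-\in[-1,1]^2$.

For $z=(x,y)$ and $\tilde z=(\tilde x,\tilde y)$, put

$$\nu(z)=\frac{x}{x+y},\qquad [z,\tilde z]=\min(x-\tilde x,\ \tilde y-y).$$

Suppose both coordinate sums lie in $(0,2]$ and one of the two vectors is positive. Then

$$[z,\tilde z]\ge\delta>0\quad\Longrightarrow\quad\nu(z)-\nu(\tilde z)\ge\delta/2. \tag{4}$$

Indeed, the numerator of $\nu(z)-\nu(\tilde z)$ is $x\tilde y-\tilde xy$. It equals both $x(\tilde y-y)+y(x-\tilde x)$ and $\tilde x(\tilde y-y)+\tilde y(x-\tilde x)$.

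For an operation $(\lambda,\mu)$, let $M$ be the linear map that preserves $x+y$ and replaces $x$ by $\lambda x+\mu(x+y)$. Then $\nu(Mz)=\lambda\nu(z)+\mu$. For consecutive reward vectors $\theta,\theta'$, let $G(\theta,\theta')$ be the minimum of the eight coordinates of $z^\pm,z'^\pm$ and the three numbers

$$[z^+,z^-],\qquad[z'^+,Mz^+],\qquad[Mz^-,z'^-].$$

Positivity of $G$ implies that the interval $[\nu(z'^-),\nu(z'^+)]$ strictly contains the image of the preceding interval.

Let $\omega$ be a tuple of $d$ operations that occurs in some rule, and let $G_{\omega,i}$ be the function $G$ for stack $i$. Let $P_\omega$ be the set of pairs of control states joined by a rule with operations $\omega$. Define

$$C_\omega=\max_{(c,c')\in P_\omega}\big(\theta(c)+\theta'(c')\big)-\max_{(c,c')\notin P_\omega}\big(\theta(c)+\theta'(c')\big),$$

where $c,c'$ range over control states. Finally, put

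$$F(\theta,\theta')=\max\Big(0,\ \max_\omega\ \min(C_\omega,G_{\omega,1},\dots,G_{\omega,d})\Big).$$

**Lemma 4.6 (Margin and precision).** Let $n\ge1$.

1. If $F(\theta_j,\theta_{j+1})\ge\delta>0$ for $0\le j<n$, then $\Lambda(n)\le2/\delta$.
2. If $\Lambda(n)<\infty$, such a sequence exists with $\delta=1/(2B\Lambda(n))$.

*Proof.* (1) Choose $\omega_j$ attaining the maximum in $F(\theta_j,\theta_{j+1})$. Choose a control state $c_j$ of largest reward under $\theta_j$. Since $C_{\omega_j}>0$, the triple $(c_j,c_{j+1},\omega_j)$ is a rule.

Fix a stack and write $\nu_j^\pm=\nu(z_j^\pm)\in(0,1)$. By (4),

$$\nu_0^+-\nu_0^-\ge\frac\delta2,\qquad\nu^+_{j+1}\ge\lambda_j\nu_j^++\mu_j+\frac\delta2,\qquad\nu^-_{j+1}\le\lambda_j\nu_j^-+\mu_j-\frac\delta2.$$

Induction gives $1>\nu_j^+-\nu_j^-\ge\delta e_j/2$.

It remains to check that the rules form a run. The exact orbit $\nu_0=\nu_0^-$, $\nu_{j+1}=\lambda_j\nu_j+\mu_j$ stays between $\nu_j^-$ and $\nu_j^+$, and so in $(0,1)$. Consider an operation pop $a'$.

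- If it removes a digit pushed as $a$, its result is $\nu+a-a'$, where $\nu\in(0,1)$ is the value before that push. Hence $a'=a$.
- If it removes a digit left by a clear, its result is $1/(B-1)+1-a'$. Hence $a'=1$.
- Otherwise it removes a digit of the initial stack, which we are free to choose.

(2) Take a run of precision $\Lambda(n)$. At time $j$, give its control state the reward $1$, and give the other control states and $o$ the reward $0$. For a stack of value $\nu_j$, set

$$z_j^\pm=(\nu_j\pm\delta e_j,\ 1-\nu_j\mp\delta e_j).$$

Both $\nu_j$ and $1-\nu_j$ are at least $1/(B-1)$, and $\delta e_j\le1/(2B)$. All coordinates therefore lie in $[\delta,1]$. For the operations of the run, the three brackets equal $2\delta e_j$, $\delta$ and $\delta$, and $C_\omega\ge1$. ∎

For a word $u$ over $Q_0$, write $\theta(u)$ for the sum of the rewards of its letters. For a nonempty set $E$ of pairs of words, put

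$$H_E(\theta,\theta')=\max_{(u,w)\in E}\big(\theta(u)+\theta'(w)\big).$$

**Lemma 4.7 (Representation by routes).** Let $\kappa=B(B-1)$. There is a length $s$, depending only on $B$ and $d$, for which one can construct nonempty sets $E^+,E^-\subseteq Q_0^s\times Q_0^s$ with $H_{E^+}-H_{E^-}=\kappa F$.

*Proof.* Say that a function has length $s$ if it is such a difference with words of length $s$. The functions $0$, $\theta(q)-\theta(o)$, $\theta'(q)-\theta'(o)$ and $C_\omega$ have length one.

Concatenating words adds the functions $H_E$, and taking unions gives their maximum. If $F_i=H_i^+-H_i^-$ has length $s_i$, then $F_1\pm F_2$ has length $s_1+s_2$. So does

$$\max(F_1,F_2)=\max(H_1^++H_2^-,\ H_2^++H_1^-)-(H_1^-+H_2^-),$$

and hence so does $\min(F_1,F_2)$.

The factor $\kappa$ clears all denominators in $F$. The number of tuples $\omega$ is bounded in terms of $B$ and $d$, so the resulting length is bounded too. Adding copies of $0$ makes it equal to that bound. ∎

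**Theorem 4.8 (Every machine is a regret law).** For all $B\ge4$ and $d\ge1$ there are a sampling period $\tau$ and constants $c,C>0$ with the following property. From any $(B,d)$-machine one can construct a system $\mathcal T$, whose graph is complete, and a safety formula $\phi$, such that Assumption 2.1 holds and

$$\frac{c}{N\,\Lambda(N)}\ \le\ \rho_\tau(N)\ \le\ \frac{C}{N\,\Lambda(\lfloor N/(3\tau)\rfloor)}.$$

Here $1/\infty=0$. The lower bound holds for all $N\ge1$. The upper bound holds for all large $N$ and is achieved by Algorithm 1.

*Proof.* **Construction.** Let $\tau=2s+1$ and $Q=Q_0\cup\{\uparrow,\downarrow\}$. The two new states are called *modes*. All transitions, including self-loops, are present, and each state has its own observation.

The task requires the trajectory in period $j$ to have the form

$$\sigma_j\,w_{j-1}\,u_j,\qquad\sigma_j\in\{\uparrow,\downarrow\},\quad w_{j-1},u_j\in Q_0^s.$$

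The pair $(u_j,w_j)$, called *link $j$*, must satisfy

$$(u_j,w_j)\in E^+\ \text{ if }\sigma_j=\sigma_{j+1},\qquad(u_j,w_j)\in E^-\ \text{ if }\sigma_j\ne\sigma_{j+1}.$$

To start, fix a first component $u_*$ of a pair in $E^+$. Let $q_0=\sigma_0=\uparrow$, and require $(u_*,w_{-1})\in E^+$.

Apart from this initial condition, the task restricts a fixed number of steps after each mode. It is therefore a formula built with $\mathsf X$ and one $\mathsf G$. A deterministic automaton for it stores the position in the period and the unfinished part of the current link, with its modes. Every admissible prefix can be continued to two successive modes $\uparrow$ with $u_j=u_*$ between them. This restores the initial product state, so Assumption 2.1 holds.

Let $\theta_j$ be the reward vector of period $j$. Up to bounded boundary terms, a trajectory collects

$$\sum_j\big(\theta_j(\sigma_j)+\theta_j(u_j)+\theta_{j+1}(w_j)\big).$$

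Given the modes, the links are chosen independently. By Lemma 4.7, changing mode lowers the best reward of link $j$ by exactly $\kappa F(\theta_j,\theta_{j+1})\ge0$.

**Upper bound.** Suppose a window contains periods $j$ and $j+1$. Splitting paths at link $j$ gives

$$W(p,v)=\max_{\sigma,\sigma'}\Big(X(p,\sigma)+H_{E^+}-\kappa F\cdot\mathbf 1[\sigma\ne\sigma']+X'(\sigma',v)\Big).$$

Here $X$ and $X'$ are the best rewards on the two sides of the link, and $H_{E^+}$ and $F$ are evaluated at $(\theta_j,\theta_{j+1})$. Without the term $\kappa F$, the right side would be a function of $p$ plus a function of $v$. The cross-difference (2) is therefore at most $2\kappa F(\theta_j,\theta_{j+1})$.

For $N\ge18\tau$, a window of length $\lceil N/2\rceil$ contains $n+1$ consecutive periods, where $n=\lfloor N/(3\tau)\rfloor$. By Lemma 4.6(1), one of their $n$ links has $F\le2/\Lambda(n)$. Hence $\gamma_\tau(\lceil N/2\rceil)\le4\kappa/\Lambda(n)$ for large $N$. Apply Theorem 4.1 with $m=\lfloor N/2\rfloor$.

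**Lower bound.** Assume $\Lambda(N)<\infty$, and take $\theta_0,\dots,\theta_N$ and $\delta$ from Lemma 4.6(2). An episode consists of $N+3$ periods with reward vectors $0,0,\theta_0,\dots,\theta_N$. The modes have reward zero, except that one mode, chosen by a fair coin, has reward $\delta$ in the last period. Repeat the episode independently.

Changing mode between the two zero periods is free. In hindsight, one trajectory therefore earns $H_{E^+}$ on every link and $\delta$ in every episode.

A controller selects its mode for the period of $\theta_0$ before seeing the coin, so this mode is wrong with probability $1/2$. It must then either give up $\delta$ or change mode on a link that costs at least $\delta$. Thus

$$\rho_\tau(N)\ge\frac{\delta}{2(N+3)\tau}\ge\frac{1}{16B\tau N\Lambda(N)}.\qquad∎$$

### D. Rates and undecidability

**Corollary 4.9 (Rates).** Each of the following is the optimal regret $\rho_\tau(N)$ of some instance satisfying Assumption 2.1, for a suitable $\tau$:

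1. $\exp(-\Theta(N^{1/k}))$, for any integer $k\ge1$;
2. $N^{-\alpha+o(1)}$, for any rational $\alpha>1$.

*Proof.* (1) Use $k$ stacks and one control state. Rule $i$ pops a $1$ from stack $i$, clears the stacks of smaller index, and leaves the others idle.

In a run of precision $P$, a stack is popped at most $b=\lfloor\log_BP\rfloor$ times without being cleared. Such a run has fewer than $(b+1)^k$ steps. Conversely, counting in base $b+1$ gives a run of $n=(b+1)^k-1$ steps with precision at most $(n+1)B^b$. Hence $\Lambda(n)=\exp(\Theta(n^{1/k}))$. Apply Theorem 4.8.

(2) Write $\alpha-1=r/t$ with integers $r\ge3$ and $t\ge1$. Put $B=2^r$ and $A=2^t$. Use two groups of $t$ stacks. A tuple in $\{2,3\}^t$ is a tape cell holding a base-$A$ digit, and $(1,\dots,1)$ is an end marker.

A *sweep* pops cells from one group while pushing cells onto the other. After popping the marker, it clears the source group and starts the opposite sweep. Sweeps in one direction add one to the number on the tape and stop the machine on overflow. Sweeps in the other direction copy the tape.

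In a run of precision $P$, each sweep has at most $b=\lfloor\log_BP\rfloor$ pops. After two sweeps, both groups have been cleared and the tape has a fixed length of at most $b$. The run therefore has $O((b+1)A^b)$ steps.

Conversely, a tape of $b$ zero cells gives a run of at least $A^b$ steps. Clearing and pushing leave every error factor bounded by a constant before the next series of pops, so the precision is $O(B^b)$. Hence $\Lambda(n)=n^{r/t+o(1)}$. Apply Theorem 4.8. ∎

Hooper [16] proved that it is undecidable whether a Turing machine has a configuration from which it runs forever, where the tape may hold infinitely many nonblank symbols. By compactness, there is no such configuration exactly when the running times from all configurations have a common bound.

**Corollary 4.10 (Undecidability).** Consider complete graphs and safety formulas satisfying Assumption 2.1.

1. There is a fixed $\tau$ for which it is undecidable whether $\rho_\tau(N)=0$ for some $N$. On the instances where such an $N$ exists, the least one has no computable upper bound in the size of the instance.
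2. If $\tau$ is part of the input, it is undecidable whether $\rho_\tau(N)=\Theta(1/N)$.

*Proof.* (1) Simulate a Turing machine by a $(4,2)$-machine. The stacks hold the two halves of the tape, with symbols coded by blocks of equal length over $\{1,2\}$. An invalid block stops the run. From any configuration, the simulation finishes at most one partial step and then follows the Turing machine on some tape, using boundedly many rules per step.

Thus $\Lambda(n)=\infty$ for some $n$ exactly when the Turing machine stops from every configuration. By Theorem 4.8, this holds exactly when $\rho_\tau(N)=0$ for some $N$. The period $\tau$ depends only on $(B,d)=(4,2)$.

Moreover, $\rho_\tau(N)=0$ implies $\Lambda(N)=\infty$, which can be checked for any given $N$. A computable bound on the horizon would therefore decide Hooper's problem.

(2) Add tracks to the counter of Corollary 4.9(2) that hold a configuration of a Turing machine with a one-way infinite tape. Each pair of sweeps also performs one step of that machine. The run stops if the tracks are malformed or the head leaves the available cells. When the Turing machine halts, the next sweeps reset the counter and write its initial configuration on a blank tape.

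If the Turing machine halts on the blank tape, a long enough tape gives an infinite run of bounded precision. Then $\rho_\tau(N)=\Theta(1/N)$. Otherwise at most one reset is started after the first two sweeps. The counter then bounds the length of all runs of a given precision. Hence $\Lambda(n)\to\infty$ and $\rho_\tau(N)=o(1/N)$. ∎

### E. Discussion

Step 1 of Algorithm 1 is a longest-path problem in a layered graph. Its cost is linear in $N$ and in the number of product transitions. The hard instances are thus easy to control at any given horizon. The undecidable question is how large that horizon must be.

Sampling enters the construction because adjacent links share one reward vector while their routes are chosen independently. Real-valued rewards provide the unbounded memory, so there is no conflict with the decidability results for finite alphabets [11], [12]. Theorem 4.8 and its corollaries are not claimed for $\tau=1$.

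## V. Case Study

Even for $\tau=1$, the two rates of Proposition 4.4 do not cover all formulas. Consider a vehicle on a road with lanes $0$ and $1$. Time is divided into segments of $g$ steps. The state is the lane together with the time modulo $2g$, and the vehicle starts in lane $0$.

The task requires that a *nominal lane* can be assigned to each segment boundary, beginning with lane $0$, as follows.

- If the nominal lane is the same at both ends of a segment, the whole segment is spent in it.
- It may change from $0$ to $1$ only in an odd segment. The number of steps spent in lane $1$ must then belong to a set $I_\uparrow$.
- It may change from $1$ to $0$ only in an even segment. That number must then belong to a set $I_\downarrow$.

We consider two choices:

- **(A)** $g=2$ and $I_\uparrow=I_\downarrow=\{1\}$;
- **(B)** $g=3$, $I_\uparrow=\{2\}$ and $I_\downarrow=\{1,3\}$.

In both, a segment determines its initial nominal lane. The task therefore constrains only adjacent segments and is an LTL safety formula. The vehicle can always return to lane $0$ and stay there, so Assumption 2.1 holds.

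**Proposition 5.1.** In case (A), $\rho_1(N)=\Theta(N^{-2})$. In case (B), $\rho_1(N)=e^{-\Theta(N)}$.

*Proof.* Suppose (2) equals $2\delta>0$ on a window containing $n=\Theta(N)$ complete segments. The two paths attaining its positive terms never share a nominal lane, since they could otherwise exchange tails. Each segment allows only one direction of change. So one path stays in lane $0$ and the other in lane $1$.

Let $D_j$ be the accumulated reward of lane $1$ minus that of lane $0$ after segment $j$. Pass from the first path to the second in an odd segment, and from the second to the first in an even segment. This gives candidates for the two subtracted terms of (2). The best $i$ steps of segment $j$ carry a reward difference of at least $(i/g)(D_j-D_{j-1})$. After adding a common constant to all $D_j$, we obtain

$$\begin{aligned}\tfrac igD_{j-1}+\big(1-\tfrac ig\big)D_j&\ge\delta&&(j\text{ odd},\ i\in I_\uparrow),\\ \big(1-\tfrac ig\big)D_{j-1}+\tfrac igD_j&\le-\delta&&(j\text{ even},\ i\in I_\downarrow),\end{aligned}\tag{5}$$

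together with $|D_j-D_{j-1}|\le g$.

Conversely, any such solution is realized by spreading each difference evenly over its segment. Relative to the potential $D_j$ on lane $1$, every change of nominal lane then loses at least $\delta$. Let the window begin and end after odd segments, let $p,p'$ lie in the two lanes, and let $v,v'$ stay in them for one segment. Then (2) is at least $2\delta$.

In case (A), the sums $D_{j-1}+D_j$ alternate in sign, so $|D_j|\le1$ at interior boundaries. Also $D_{j+2}\le D_j-4\delta$ for even $j$. Hence $\delta=O(1/n)$. The choice $D_j=(-1)^{j+1}j/n$ gives $\delta=1/(2n)$.

In case (B), (5) gives $D_j\le-\delta$ for even $j$. From then on the signs alternate and $|D_{j+1}|\ge2|D_j|$. Hence $\delta=O(2^{-n})$. The choice $D_j=(-1)^{j+1}(2^{j+2}-3)\delta$ works with $\delta=2^{-n-2}$.

Theorems 4.1 and 4.2 and the monotonicity of $\rho_1$ give both statements. ∎

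## VI. Conclusion and Final Remarks

Under Assumption 2.1 and exact preview, a simple controller that always satisfies the formula loses $O(1/N)$ per step. When rewards may change at every step, it is optimal on each instance up to a constant factor and a doubling of the horizon. When rewards are sampled, the optimal loss can encode the precision of an arbitrary stack machine, and no algorithm decides whether a finite horizon removes it.

The main remaining question concerns $\tau=1$. Four behaviors were found there: eventually zero, exponential, $\Theta(N^{-2})$ and $\Theta(N^{-1})$. Whether these are the only ones, and whether an algorithm can distinguish them, is left open.

## References

[1] X. Ding, M. Lazar, C. Belta, "Receding horizon temporal logic control for finite deterministic systems," arXiv:1203.2860, 2012.

[2] X. Ding, C. Belta, C. G. Cassandras, "Receding horizon surveillance with temporal logic specifications," *IEEE CDC*, 2010.

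[3] K. Chatterjee, T. A. Henzinger, M. Jurdziński, "Mean-payoff parity games," *LICS*, 2005.

[4] M. Svoreňová, I. Černá, C. Belta, "Optimal temporal logic control for deterministic transition systems with probabilistic penalties," *IEEE Trans. Automatic Control*, 2015.

[5] M. Lin, Z. Liu, A. Wierman, L. Andrew, "Online algorithms for geographical load balancing," *Int. Green Computing Conf.*, 2012.

[6] Y. Lin et al., "Perturbation-based regret analysis of predictive control in linear time varying systems," *NeurIPS*, 2021.

[7] Z. Zhang, Y. Nakahira, G. Qu, "Predictive control and regret analysis of non-stationary MDP with look-ahead information," *TMLR*, 2025.

[8] C. Bès, S. P. Sethi, "Concepts of forecast and decision horizons: applications to dynamic stochastic optimization problems," *Math. Operations Research*, 1988.

[9] E. Prat, R. M. Lusby, J. M. Morales, S. Pineda, P. Pinson, "How long is long enough? Finite-horizon approximation of energy storage scheduling problems," arXiv:2411.17463, 2024.

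[10] Y. Polatov, O. Sabag, "Regret-optimal control for finite-state systems," arXiv:2604.23760, 2026.

[11] M. Holtmann, Ł. Kaiser, W. Thomas, "Degrees of lookahead in regular infinite games," *Logical Methods in Computer Science*, 2012.

[12] F. Klein, M. Zimmermann, "How much lookahead is needed to win infinite games?" *Logical Methods in Computer Science*, 2016.

[13] M. A. Müller, L. Grüne, "Economic model predictive control without terminal constraints for optimal periodic behavior," *Automatica*, 2016.

[14] P. Koiran, M. Cosnard, M. Garzon, "Computability with low-dimensional dynamical systems," *Theoretical Computer Science*, 1994.

[15] E. Asarin, A. Bouajjani, "Perturbed Turing machines and hybrid systems," *LICS*, 2001.

[16] P. K. Hooper, "The undecidability of the Turing machine immortality problem," *J. Symbolic Logic*, 1966.

[17] V. D. Blondel, O. Bournez, P. Koiran, J. N. Tsitsiklis, "The stability of saturated linear dynamical systems is undecidable," *J. Computer and System Sciences*, 2001.

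[18] J. Löfberg, "The global asymptotic stability problem for linear MPC is undecidable," arXiv:2609.09930, 2026.

[19] D. Lind, B. Marcus, *An Introduction to Symbolic Dynamics and Coding*, Cambridge University Press, 1995.
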